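\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tz}{\widetilde{\zeta}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hhF}{\widehat{\widehat{F}}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Backward Stability\\ of the\\ Bilinear Iterative Rational Krylov Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bilinear Iterative Rational Krylov Algorithm (BIRKA) reduces a bilinear dynamical system by solving two large linear systems at every step. Iterative methods solve these systems only approximately. A theorem of Choudhary and Ahuja states that a step of BIRKA is nevertheless backward stable, provided that the solves obey a Petrov-Galerkin condition, the matrices involved are invertible, and two matrix norms are less than one. We give a short proof under the same hypotheses. Their series expansion is replaced by one change of state variables and one application of the triangle inequality. The estimate also improves. If $F$ is the backward perturbation of the state matrix, the original argument bounds the \emph{square} of the $H_2$ backward error by a multiple of $\|F\|$. We bound the error itself by an explicit multiple of $\|F\|$, as the definition of backward stability requires.
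\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A bilinear dynamical system with $m$ inputs and $p$ outputs has the form
\begin{equation}\label{eq:system}
\zeta:\quad \dot x=Ax+\sum_{k=1}^m N_kx\,u_k+Bu,\qquad y=Cx,
\end{equation}
with $A,N_k\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times m}$ and $C\in\mathbb{R}^{p\times n}$. When $n$ is large, one looks for a system of order $r\ll n$ with nearly the same response. The Bilinear Iterative Rational Krylov Algorithm (BIRKA) of Benner and Breiten \cite{BB} builds such a system by repeated projection. Its cost lies mostly in large linear solves. If these are done iteratively, one needs to know whether the computed model is the exact result for a nearby system.

For linear dynamical systems, Beattie, Gugercin and Wyatt \cite{BGW} showed that this is so when the solves obey a Petrov-Galerkin condition. The nearby system has the state matrix $A+F$, where $F$ is built from the residuals. Choudhary and Ahuja \cite{CA} extended the result to BIRKA, under the additional norm hypotheses recalled in Corollary~\ref{cor:main} below. Their definition of stability asks for an $H_2$ distance of order $\|F\|$ between the two systems. Their proof expands this distance, squared, in a Neumann series, cancels the leading term, and bounds the rest by $\mathcal{O}(\|F\|)$. For the distance itself, this gives $\mathcal{O}(\|F\|^{1/2})$. In \cite{CA2}, they treat a truncated variant of BIRKA by induction over finitely many transfer functions, and remark that this route is not available for BIRKA.

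We prove the theorem of \cite{CA} without a series, and with the full order $\mathcal{O}(\|F\|)$. The idea is that the difference between the states of the two systems is forced only through $F$. We divide this difference by a multiple of $\|F\|$ and use it as a state variable. The factor $\|F\|$ then appears in the output matrix, and the crudest bound on the $H_2$-norm suffices.

The ingredients are classical. The matrix $F$ is taken from \cite{BGW,CA}, and similar perturbations were used for eigenvalue problems in \cite{KPJ}. Changing the coordinates of an error system is common in the analysis of balanced truncation; see, e.g., \cite{BDR}. Adjusting the size of an off-diagonal block by a diagonal similarity is a textbook device \cite[proof of Lemma 5.6.10]{HJ}. Our contribution is the use of these last two devices in Section~\ref{sec:second}.

Section~\ref{sec:framework} recalls a step of BIRKA, and Section~\ref{sec:stability} contains the whole proof. Section~\ref{sec:analysis} discusses the hypotheses and the bound, and Section~\ref{sec:conclusions} concludes. Our notation is as follows.
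\begin{enumerate}
\item[a.] The spectral norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_{\Fr}$, and the smallest singular value is $\sigma_{\min}$.
\item[b.] The operator $\vc$ stacks the columns of a matrix. The Kronecker product satisfies $(X\otimes Y)\vc(Z)=\vc(YZX^T)$, $(X\otimes Y)(X'\otimes Y')=XX'\otimes YY'$ and $\|X\otimes Y\|=\|X\|\,\|Y\|$.
\item[c.] For a system $\zeta$ of any order, let $Q(\zeta)=-A\otimes I-I\otimes A-\sum_{k}N_k\otimes N_k$. If this matrix is invertible, we follow \cite{BB,CA} and set
\begin{equation}\label{eq:h2}
\|\zeta\|_{H_2}^2=\left|\vc(I_p)^T(C\otimes C)\,Q(\zeta)^{-1}(B\otimes B)\vc(I_m)\right|.
\end{equation}
The modulus is redundant for stable real systems (see Section~\ref{sec:hyp}). We include it so that, as in \cite{CA}, only invertibility is needed.
\end{enumerate}

\section{Petrov-Galerkin Based Model Reduction by BIRKA}\label{sec:framework}

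A step of BIRKA starts by diagonalizing the state matrix of the current reduced model. This produces a diagonal matrix $\Lambda$ and transformed bilinear coefficients $S_1,\ldots,S_m$, all of size $r\times r$. Together with $B$ and $C$, it also produces two right-hand sides $b$ and $c$ of length $nr$. The formulas for these data play no role here, and the data may be complex. For an $n\times n$ matrix $M$, write
\[
K(M)=-\Lambda\otimes I_n-I_r\otimes M-\sum_{k=1}^m S_k^T\otimes N_k .
\]
The next reduced model is computed by Algorithm~\ref{alg:step}, and the step is repeated until the eigenvalues in $\Lambda$ settle.

\begin{algorithm}[ht]
\caption{One step of BIRKA \cite{BB}, for given $\Lambda$, $S_k$, $b$, $c$}\label{alg:step}
\begin{enumerate}
\item Solve $K(A)\vc(V)=b$ and $K(A)^T\vc(W)=c$ for the $n\times r$ matrices $V$ and $W$.
\item Form orthonormal bases $V_r=\operatorname{orth}(V)$ and $W_r=\operatorname{orth}(W)$ of their ranges.
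\item With $Z=(W_r^TV_r)^{-1}W_r^T$, return the system with matrices $ZAV_r$, $ZN_kV_r$, $ZB$, $CV_r$.
\end{enumerate}
\end{algorithm}

\section{Backward Stability}\label{sec:stability}

Fix the data of the step, and let $g(\zeta)$ be the output of Algorithm~\ref{alg:step}. An inexact solver returns $\tV$ and $\tW$ in line 1, with residuals $R_B$ and $R_C$ defined by
\begin{equation}\label{eq:residuals}
K(A)\vc(\tV)=b+\vc(R_B),\qquad K(A)^T\vc(\tW)=c+\vc(R_C).
\end{equation}
Let $\widetilde g(\zeta)$ be the resulting output. For a matrix $F$, let $\tz$ be the system \eqref{eq:system} with $A+F$ in place of $A$. Backward stability in the sense of \cite{CA} means that, for a suitable $F$,
\begin{align}
\widetilde g(\zeta)&=g(\tz),\label{eq:first}\\
\|\zeta-\tz\|_{H_2}\,/\,\|\zeta\|_{H_2}&=\mathcal{O}(\|F\|).\label{eq:second}
\end{align}
These expressions have to be defined. Hence, we take $\|\zeta\|_{H_2}\neq0$ and keep the standing assumptions of \cite[Section 4]{CA} that $\tW^T\tV$ and $K(A+F)$ are invertible, where $F$ is given by \eqref{eq:F} below.

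\subsection{The First Condition of Backward Stability}\label{sec:first}

In the Petrov-Galerkin framework, the residual of each solve is orthogonal to the space in which the solution of the other is sought. We need only the consequence
\begin{equation}\label{eq:pg}
\tW^TR_B=0,\qquad R_C^T\tV=0.
\end{equation}
Following \cite{BGW,CA}, put
\begin{equation}\label{eq:F}
F=R_B(\tW^T\tV)^{-1}\tW^T+\tV(\tW^T\tV)^{-1}R_C^T.
\end{equation}
By \eqref{eq:pg}, $F\tV=R_B$ and $F^T\tW=R_C$. Since $K(A+F)=K(A)-I_r\otimes F$, the equations \eqref{eq:residuals} become
\[
K(A+F)\vc(\tV)=b,\qquad K(A+F)^T\vc(\tW)=c.
\]
Thus, the exact step for $\tz$ computes $\tV$ and $\tW$, and uses the same bases $\tV_r$ and $\tW_r$ as the inexact step for $\zeta$. The two outputs can differ only by the term $(\tW_r^T\tV_r)^{-1}\tW_r^TF\tV_r$ in the state matrix. This term vanishes, because $\tW^TF\tV=\tW^TR_B=0$ and line 2 preserves ranges. We have proved the following.

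\begin{theorem}\label{thm:first}
Under the standing assumptions, if the inexact solves satisfy \eqref{eq:pg}, then \eqref{eq:first} holds with the matrix $F$ in \eqref{eq:F}.
\end{theorem}

\subsection{The Second Condition of Backward Stability}\label{sec:second}

We use two properties of \eqref{eq:h2}. First, a change of state variables $x\mapsto Tx$ affects neither its existence nor its value. Indeed, with $U=T\otimes T$, the matrices $C\otimes C$, $Q$ and $B\otimes B$ become $(C\otimes C)U^{-1}$, $UQU^{-1}$ and $U(B\otimes B)$. Second, the vectors on the two sides of $Q(\zeta)^{-1}$ are $\vc(C^TC)$ and $\vc(BB^T)$, so the Cauchy-Schwarz inequality gives, for every system,
\begin{equation}\label{eq:crude}
\|\zeta\|_{H_2}^2\le\frac{\|B\|_{\Fr}^2\,\|C\|_{\Fr}^2}{\sigma_{\min}(Q(\zeta))}.
\end{equation}

Let $\widehat A=\diag(A,A)$, $\widehat N_k=\diag(N_k,N_k)$ and $\widehat F=\diag(0,F)$. The hypotheses of \cite{CA} concern the matrices
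\begin{equation}\label{eq:hats}
\hQ=-\widehat A\otimes I_{2n}-I_{2n}\otimes\widehat A-\sum_{k=1}^m\widehat N_k\otimes\widehat N_k,
\qquad
\hhF=\widehat F\otimes I_{2n}+I_{2n}\otimes\widehat F .
\end{equation}
We assume only that
\begin{equation}\label{eq:delta}
\delta:=\sigma_{\min}(\hQ)-\|\hhF\|>0,
\end{equation}
and we take any $\varepsilon>3\|F\|/\delta$.

The error system $\zeta-\tz$ runs $\zeta$ and $\tz$ on the same input. Its state is $(x,\tx)$ and its output is $Cx-C\tx$. Replace $x$ by $e=(\tx-x)/\varepsilon$. Subtracting the two state equations gives
\[
\dot e=Ae+\varepsilon^{-1}F\tx+\sum_{k=1}^mN_ke\,u_k,\qquad Cx-C\tx=-\varepsilon Ce .
\]
In the variables $(e,\tx)$, the error system therefore has the matrices
\[
\widehat A+\widehat F+G,\qquad \widehat N_k,\qquad
\begin{bmatrix}0\\ B\end{bmatrix},\qquad
\begin{bmatrix}-\varepsilon C&0\end{bmatrix},
\qquad\text{where}\quad
G=\begin{bmatrix}0&\varepsilon^{-1}F\\0&0\end{bmatrix}.
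\]
Its matrix $Q$ equals $\hQ-\hhF-G\otimes I_{2n}-I_{2n}\otimes G$. Since $\|G\|<\delta/3$, the triangle inequality gives
\[
\sigma_{\min}(Q)\ge\sigma_{\min}(\hQ)-\|\hhF\|-2\|G\|>\delta/3 .
\]
So $Q$ is invertible, and \eqref{eq:crude} applied to this system yields
\[
\|\zeta-\tz\|_{H_2}^2\le\frac{3\varepsilon^2}{\delta}\,\|B\|_{\Fr}^2\,\|C\|_{\Fr}^2 .
\]
Letting $\varepsilon$ decrease to $3\|F\|/\delta$, we obtain the next theorem.

\begin{theorem}\label{thm:second}
For every $n\times n$ matrix $F$ satisfying \eqref{eq:delta}, the quantity $\|\zeta-\tz\|_{H_2}$ is defined, and
\begin{equation}\label{eq:bound}
\|\zeta-\tz\|_{H_2}\le(3/\delta)^{3/2}\,\|B\|_{\Fr}\,\|C\|_{\Fr}\,\|F\| .
\end{equation}
\end{theorem}

If $\|\hQ^{-1}\|<1$ and $\|\hhF\|<1$, then $\delta>\|\hQ^{-1}\|^{-1}-1>0$, and this lower bound does not involve $F$. The two theorems thus give the main result, which is Corollary 1 of \cite{CA} and comprises Theorems 3 and 4 there.

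\begin{corollary}\label{cor:main}
Under the standing assumptions, let the inexact solves in a step of BIRKA satisfy \eqref{eq:pg}, and let $F$ be given by \eqref{eq:F}. Suppose that $\hQ$ is invertible, $\|\hQ^{-1}\|<1$ and $\|\hhF\|<1$. Then the step is backward stable. More precisely, $\widetilde g(\zeta)=g(\tz)$ and
\[
\frac{\|\zeta-\tz\|_{H_2}}{\|\zeta\|_{H_2}}\le\kappa\,\|F\|,
\qquad\text{where}\quad
\kappa=\left(\frac{3\|\hQ^{-1}\|}{1-\|\hQ^{-1}\|}\right)^{3/2}
\frac{\|B\|_{\Fr}\,\|C\|_{\Fr}}{\|\zeta\|_{H_2}}
\]
depends only on the matrices of $\zeta$.
\end{corollary}

\section{Analysis}\label{sec:analysis}

The proof is now complete and uses nothing from this section. Here, we comment on the hypotheses and on the quality of the bound.

\subsection{Invertibility and Stability of the Involved Matrices}\label{sec:hyp}

\begin{enumerate}
\item[(a)] The matrix $K(A+F)$ is automatically invertible if $\|F\|<\sigma_{\min}(K(A))$.
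\item[(b)] As an operator on $2n\times2n$ matrices, $\hQ$ acts as $Q(\zeta)$ on each of the four $n\times n$ blocks. Hence, $\hQ$ and $Q(\zeta)$ have the same eigenvalues and singular values, apart from multiplicity. In particular, \eqref{eq:delta} holds whenever $2\|F\|<\sigma_{\min}(Q(\zeta))$. For small $F$, the hypothesis $\|\hQ^{-1}\|<1$ is therefore unnecessary.
\item[(c)] If $\Lambda$ is complex, then $F$ may be complex. Section~\ref{sec:stability} covers this case as written. For the Hermitian version of \eqref{eq:h2}, conjugate the first factor of each Kronecker product in $Q$, in \eqref{eq:h2} and in \eqref{eq:hats}. The proof of Theorem~\ref{thm:second} carries over with the same convention.
\end{enumerate}

Call a real system \emph{stable} if all eigenvalues of its matrix $Q$ have positive real part. Such a system has a positive semidefinite Gramian $P$, given by $Q\vc(P)=\vc(BB^T)$, and \eqref{eq:h2} is the usual squared $H_2$-norm $\tr(CPC^T)$; see \cite{BB,BD}. The next theorem shows that, for a stable $\zeta$ and a real $F$, the left side of \eqref{eq:bound} has this usual meaning.

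\begin{theorem}\label{thm:stable}
If $\zeta$ is stable, $F$ is real and \eqref{eq:delta} holds, then $\zeta-\tz$ and $\tz$ are stable.
\end{theorem}

\begin{proof}
We use the following case of a theorem of Schneider and Vidyasagar \cite[Section 5]{SV}. Let $L$ be a linear map on the real space of Hermitian matrices. Suppose that $\tr(YL(X))\ge0$ whenever $X$ and $Y$ are positive semidefinite and $\tr(XY)=0$. Then the largest real part of an eigenvalue of $L$ is itself an eigenvalue.

For $0\le t\le1$, let $A_t=\widehat A+t\widehat F$ and
\[
L_t(X)=A_tX+XA_t^T+\sum_{k=1}^m\widehat N_kX\widehat N_k^T .
\]
For $X$ and $Y$ as above we have $XY=YX=0$, so $\tr(YL_t(X))=\sum_k\tr(Y\widehat N_kX\widehat N_k^T)\ge0$. The largest real part $\alpha(t)$ of an eigenvalue of $L_t$ is thus an eigenvalue. The complexification of $L_t$ has the matrix $-(\hQ-t\hhF)$, which is invertible by \eqref{eq:delta}. Hence, the continuous function $\alpha$ has no zero. As $\alpha(0)<0$ by (b), we get $\alpha(1)<0$, so $\zeta-\tz$ is stable. Finally, $L_1$ acts as $-Q(\tz)$ on the lower right block, so $\tz$ is stable too.
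\end{proof}

\subsection{Accuracy of the Bound}

Taking norms in \eqref{eq:F} expresses the backward error through the residuals. Under the hypotheses of Corollary~\ref{cor:main},
\[
\frac{\|\zeta-\tz\|_{H_2}}{\|\zeta\|_{H_2}}\le\kappa\left(\|R_B\|\,\bigl\|(\tW^T\tV)^{-1}\tW^T\bigr\|+\|R_C\|\,\bigl\|\tV(\tW^T\tV)^{-1}\bigr\|\right).
\]

The corollary also contains the estimate $\|\zeta-\tz\|_{H_2}^2=\mathcal{O}(\|F\|)$ derived in \cite{CA}. To see this, take a unit vector $w$ with $\widehat Fw=0$. Then $\hhF(w\otimes v)=w\otimes\widehat Fv$ for all $v$. Hence, $\|F\|\le\|\hhF\|<1$ and $\|F\|^2\le\|F\|$.

The power of $\|F\|$ in Theorem~\ref{thm:second} cannot be raised. Take $n=m=p=1$ and $B=C=1$, with $s=-2A-N_1^2>0$ and $0<F<s/2$. Then $\delta=s-2F$, and \eqref{eq:h2} gives
\[
\|\zeta-\tz\|_{H_2}^2=\frac1s-\frac2{s-F}+\frac1{s-2F}=\frac{2F^2}{s(s-F)(s-2F)} .
\]
As $F\to0$, the ratio of the right side of \eqref{eq:bound} to the left side tends to $\sqrt{27/2}$, for every $s$.

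\section{Conclusions}\label{sec:conclusions}

Under the hypotheses of \cite{CA}, backward stability of a BIRKA step follows from two observations. The Petrov-Galerkin residuals can be absorbed into a perturbation $F$ of $A$ that the projection does not see. Rescaling the difference of the states then moves the factor $\|F\|$ into the output matrix of the error system. The second observation removes the need for a series expansion, and it improves the bound on the backward error from $\mathcal{O}(\|F\|^{1/2})$ to $\mathcal{O}(\|F\|)$.

As in \cite{CA}, the matrix $F$ belongs to one step and may change from step to step. We have not studied how the errors accumulate over the iteration, or how closely a particular solver satisfies \eqref{eq:pg}.

\end{document}
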